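# Distributed Average Tracking for Lipschitz-Type Nonlinear Systems: A Counterexample and a Short Proof for a Corrected Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper re-examines the main theorem of Zhao and Liu (arXiv:1704.02077, April 2017), which states that a node-based nonsmooth algorithm makes Lipschitz-type nonlinear agents track the average of their reference signals. The setting is a connected undirected graph, a stabilizable linear part, and a globally Lipschitz nonlinearity that enters through the input channel and vanishes at the origin. First, the theorem is shown to be false: two scalar agents with constant references converge to a value other than the average. Second, after one coupling term is replaced, the claimed conclusion is given a short proof under the same assumptions, with exponential convergence from all initial states. The replacement uses no global graph data, but its gain grows exponentially in time. Third, an adaptive algorithm with additional scalar states is shown to track asymptotically without knowledge of the Lipschitz constant. It allows unbounded references, can be made continuous, and has bounded inputs whenever the references are bounded.

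## 1 Introduction

In distributed average tracking, each agent of a network observes one reference signal and must follow the mean of all of them while communicating only with its neighbors. Linear algorithms for constant or slowly varying signals go back to [3], [4]. Exact tracking of signals with bounded derivatives was obtained in [5] by placing a signum function on each edge. This edge-based approach was extended in [6] to linear reference dynamics with bounded inputs. An adaptive version that needs no initialization was given in [7], for signals whose differences across edges are bounded and have bounded derivatives. State-dependent gains for nonlinear second-order agents appear in [8].

Zhao and Liu [1] consider agents and references with Lipschitz-type nonlinear dynamics. Their Theorem 1 asserts exact tracking from arbitrary initial states, with no bound on the references and with parameters independent of the graph. Their algorithm is node-based: the signum function acts on a sum over the whole neighborhood.

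The aim of this work was to simplify the proof of that theorem. **This cannot be done for the theorem as stated, because it is false.** The tracking theorems proved below keep its assumptions and its conclusion, but they concern modified algorithms. All statements about [1] refer to the arXiv text of April 2017. No claim is made about the later journal article [2], whose full text was not consulted.

The paper has three results.

1. The algorithm of [1] always reaches consensus, but the common value need not be the average (Theorem 1). The same example refutes Theorems 2 and 3 of [1].
2. With an edge-based coupling and an exponentially increasing gain, average tracking holds under the assumptions of [1, Theorem 1] (Theorem 2). The proofs in [1], [6] and [7] treat consensus and convergence of the mean separately. Here each filter output is compared directly with the true average, so one inequality gives both. No Laplacian eigenvalues, Kronecker products or input-to-state stability are needed.
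3. The same inequality handles an adaptive algorithm that has no prescribed gain growth and needs neither the Lipschitz constant nor bounded references (Theorem 3).

The filter–controller structure and the Riccati design are those of [1]. Edge-based coupling and the estimate along paths come from [5], [6]. The importance of edge symmetry for averaging is already pointed out in [6, Remark 5].

*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. A bar denotes the mean over the agents, as in $\bar r=\frac1N\sum_i r_i$. Let $h(z)=z/\|z\|$ for $z\ne0$, and $h(0)=0$. For $\varepsilon,c>0$ let $h_\varepsilon(z)=z/(\|z\|+\varepsilon e^{-ct})$, and put $h_0=h$.

## 2 Preliminaries

### 2.1 Graph theory

The agents are the vertices $1,\dots,N$ of a simple graph $\mathcal G$. The neighbor set of $i$ is $\mathcal N_i$, and $\mathcal E$ is the set of ordered pairs $(i,j)$ with $j\in\mathcal N_i$. The Laplacian $L$ is defined by $(Lz)_i=\sum_{j\in\mathcal N_i}(z_i-z_j)$.

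**Assumption 1.** $\mathcal G$ is a connected undirected graph.

Thus every edge occurs in $\mathcal E$ in both orders, and $L$ is symmetric and positive semidefinite.

### 2.2 Solutions of discontinuous systems

Solutions are understood in the sense of Filippov. If the right-hand side is measurable and locally bounded, a solution exists from every initial state and can be continued as long as it stays bounded [10, §7]. In Sections 3.1 and 3.2 the right-hand sides grow at most linearly in the state on bounded time intervals, so all solutions extend to $[0,\infty)$.

A solution is locally absolutely continuous. It satisfies the equations almost everywhere, once each term $h(0)$ is replaced by a suitable vector of norm at most one. Hence $\|h(z)\|\le1$ and $z^Th(z)=\|z\|$ remain valid along solutions. All differential relations below hold almost everywhere.

## 3 Main results

### 3.1 Analysis of the original robust algorithm

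The agents and their reference signals obey

$$
\dot x_i=Ax_i+Bf(x_i,t)+Bu_i,\qquad \dot r_i=Ar_i+Bf(r_i,t), \tag{1}
$$

where $x_i,r_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and $f$ is measurable in $t$. The goal is $x_i-\bar r\to0$ for every $i$.

**Assumption 2.** The pair $(A,B)$ is stabilizable.

**Assumption 3.** There is $\gamma>0$ such that $\|f(z,t)-f(z',t)\|\le\gamma\|z-z'\|$ and $f(0,t)=0$ for all $z,z',t$.

By Assumption 2, for any $Q_1,Q_2>0$ the Riccati equations

$$
P_kA+A^TP_k-P_kBB^TP_k+Q_k=0,\qquad k=1,2, \tag{2}
$$

have solutions $P_k>0$. Put $K_k=-B^TP_k$, $A_k=A+BK_k$ and $\eta=\min_k\lambda_{\min}(Q_k)/\lambda_{\max}(P_k)$.

Every algorithm in this paper consists of a filter and a controller of the form

$$
p_i=s_i+r_i,\qquad \dot s_i=A_1s_i+Bv_i,\qquad u_i=K_1s_i+K_2\tilde x_i+v_i+q_i, \tag{3}
$$

where $\tilde x_i=x_i-p_i$. Write $y_{ij}=K_1(p_i-p_j)$ for all $i,j$, and $\phi_i=\|x_i-r_i\|+\nu$. The choice made in [1] is

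$$
q_i=\mu\phi_i\,h(K_2\tilde x_i), \tag{4}
$$

$$
v_i=\alpha(\|r_i\|+\beta)\,h(y_i),\qquad y_i=\sum_{j\in\mathcal N_i}y_{ij}. \tag{5}
$$

The controller printed in [1] has $Bv_i$ in place of $v_i$. The dimensions and the error equation of [1] show this to be a misprint. The two readings coincide in the counterexample below, where $B=1$.

**Algorithm 1** ([1]). Use (3), (4) and (5), designed as follows.

1. Compute $K_1,K_2$ from (2).
2. Take $\alpha\ge\gamma+\|K_1\|$, $\mu\ge\gamma$ and $\beta,\nu>0$.

Let $d_i=f(r_i,t)-K_1r_i$, so that $\|d_i\|\le(\gamma+\|K_1\|)\|r_i\|$. For any $v_i$ and $q_i$, equations (1) and (3) give

$$
\begin{aligned}
\dot r_i&=A_1r_i+Bd_i,\\
\dot p_i&=A_1p_i+B(d_i+v_i),\\
\dot{\tilde x}_i&=A_2\tilde x_i+B\big(f(x_i,t)-f(r_i,t)+q_i\big).
\end{aligned} \tag{6}
$$

All the Lyapunov estimates rest on the following standard passivity property.

**Lemma 1.** If $\dot z=A_kz+Bw$, then
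$$\tfrac{d}{dt}\,z^TP_kz\le-\eta\,z^TP_kz-2(K_kz)^Tw.$$

**Proof:** By (2), the derivative equals $-z^TQ_kz-\|K_kz\|^2-2(K_kz)^Tw$. ∎

**Theorem 1.** Let Assumptions 1–3 hold and let Algorithm 1 be used.

(a) Along every solution, $x_i-p_i$ and $p_i-p_j$ tend to zero exponentially for all $i,j$.

(b) Take two adjacent scalar agents with $A=0$, $B=1$, $f=0$, $Q_1=Q_2=1$, and references $r_1\equiv0$, $r_2\equiv R>0$. For all admissible $\alpha,\beta,\mu,\nu$ and all initial states $x_i(0),s_i(0)$,

$$
\lim_{t\to\infty}x_1(t)=\lim_{t\to\infty}x_2(t)=\frac{\beta R}{R+2\beta}<\frac R2=\bar r .
$$

In particular, Theorem 1 of [1] is false.

**Proof:** First, let $U_i=\tilde x_i^TP_2\tilde x_i$. Since $\|f(x_i,t)-f(r_i,t)\|\le\gamma\phi_i$, Lemma 1 gives

$$
\dot U_i\le-\eta U_i+2\gamma\phi_i\|K_2\tilde x_i\|-2(K_2\tilde x_i)^Tq_i \tag{7}
$$

for any $v_i$ and $q_i$. With (4), the last term is $-2\mu\phi_i\|K_2\tilde x_i\|$. Since $\mu\ge\gamma$, one has $\dot U_i\le-\eta U_i$.

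Second, let $S=\sum_{(i,j)\in\mathcal E}(p_i-p_j)^TP_1(p_i-p_j)$. Apply Lemma 1 to each $p_i-p_j$ and use $y_{ji}=-y_{ij}$ to get

$$
\dot S\le-\eta S-4\sum_i y_i^T(d_i+v_i)\le-\eta S .
$$

The last step holds because $y_i^Tv_i=\alpha(\|r_i\|+\beta)\|y_i\|\ge\|d_i\|\,\|y_i\|$. As $\mathcal G$ is connected, (a) follows.

Third, the data in (b) satisfy Assumptions 1–3 and give $K_1=K_2=-1$. The filter reads

$$
\dot s_1=-s_1+\alpha\beta\,h(y_{12}),\qquad \dot s_2=-s_2-\alpha(R+\beta)\,h(y_{12}).
$$

The discontinuous term cancels in the derivative of $\zeta=(R+\beta)s_1+\beta s_2$, so $\dot\zeta=-\zeta$. Therefore $(R+\beta)p_1+\beta(p_2-R)\to0$. Together with (a), this gives the stated limit. ∎

**Remark 1.** Part (a) is a shortened form of the first and third steps of the proof in [1]. The error lies in the second step, which infers $\sum_iv_i\to0$ from $p_i-p_j\to0$, although $h$ is discontinuous at zero. At the equilibrium in (b), $v_1+v_2=-R^2/(R+2\beta)$.

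The failure does not depend on how $h(0)$ is interpreted. Take $\gamma=\beta=1$, $\alpha=3$ and $R=8$. The bound $|h|\le1$ alone gives $|v_1|\le3$, hence $\limsup|x_1|\le3$, while the average is $4$.

**Remark 2.** The same example refutes Theorems 2 and 3 of [1]. The continuous algorithm there replaces $h$ by the odd function $h_\varepsilon$, so the two coupling gains keep the ratio $\kappa=(R+\beta)/\beta$. The adaptive algorithm replaces $\alpha$ by $\alpha_i$, where $\dot\alpha_i=\chi_i(\|r_i\|+\beta)\|y_i\|$. If $\chi_1=\chi_2$ and all adaptive gains start at zero, the ratio is $\kappa=(R+\beta)^2/\beta^2$.

In both cases $\kappa s_1+s_2\to0$ as above. Also $\tilde x_i\to0$, since $\tilde x_i\dot{\tilde x}_i\le-\tilde x_i^2$. Tracking would require $s_1\to R/2$ and $s_2\to-R/2$, which is impossible because $\kappa>1$.

### 3.2 Corrected robust algorithm design

Keep (3) and (4), and replace only the coupling (5) by

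$$
v_i=\sum_{j\in\mathcal N_i}(w_{ij}-w_{ji}), \tag{8}
$$

$$
w_{ij}=g_i(t)\,h(y_{ij}). \tag{9}
$$

That is, $v_i=\sum_{j\in\mathcal N_i}(g_i+g_j)h(y_{ij})$, which agent $i$ computes from its own and its neighbors' data. Put $\ell=\|A\|+\gamma\|B\|$. Since $\|\dot r_i\|\le\ell\|r_i\|$, Gronwall's inequality gives

$$
\|r_i(t)\|\le e^{\ell\tau}\|r_i(t-\tau)\|,\qquad 0\le\tau\le t. \tag{10}
$$

**Algorithm 2.** Use (3), (4), (8) and (9), designed as follows.

1. Compute $K_1,K_2$ from (2).
2. Take $\mu\ge\gamma$, $\nu>0$ and $g_i(t)=\beta_ie^{\rho t}$, with any $\beta_i>0$ and $\rho>\ell$.

As in Algorithm 1, the design needs only $A$, $B$ and $\gamma$.

**Theorem 2.** Under Assumptions 1–3 and Algorithm 2, $x_i-\bar r\to0$ exponentially for every $i$, along every solution and for all initial states of the agents, filters and references.

**Proof:** First, let $e_i=p_i-\bar r$, $V=\sum_ie_i^TP_1e_i$ and $\sigma=\sum_i\|d_i\|$. By (6),

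$$
\dot e_i=A_1e_i+B(d_i-\bar d+v_i).
$$

Since $K_1(e_i-e_k)=y_{ik}$, rearranging the sums gives

$$
\sum_i(K_1e_i)^Tv_i=\sum_{(i,j)\in\mathcal E}y_{ij}^Tw_{ij},\qquad
\sum_i(K_1e_i)^T(d_i-\bar d)=\frac1N\sum_{i,k}y_{ik}^Td_i .
$$

By the triangle inequality along a path from $i$ to $k$, each $\|y_{ik}\|$ is at most $\sum_{(j,l)\in\mathcal E}\|y_{jl}\|$. Lemma 1 therefore yields, for any choice of the $w_{ij}$ in (8),

$$
\dot V\le-\eta V+2\sum_{(i,j)\in\mathcal E}\big(\sigma\|y_{ij}\|-y_{ij}^Tw_{ij}\big). \tag{11}
$$

Second, with (9) each summand equals $(\sigma-g_i)\|y_{ij}\|$. By (10), $\sigma=O(e^{\ell t})$, so $g_i\ge\sigma$ for all $i$ after some finite time. From then on $\dot V\le-\eta V$.

Third, (7) and (4) give $\dot U_i\le-\eta U_i$. Hence $x_i-\bar r=\tilde x_i+e_i$ tends to zero exponentially. ∎

**Remark 3.** The proof uses the form of $g_i$ only to ensure that $g_i\ge\sigma$ eventually. If a bound $\sum_k\|r_k\|\le M$ is known, the constant gain $g_i=(\gamma+\|K_1\|)M$ suffices, much as in [5], [6].

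**Remark 4.** Algorithm 2 changes both the gain and the position of $h$. Neither change suffices alone, even for the scalar dynamics of Theorem 1(b).

Suppose (8) and (9) are used with the original gains $g_i=\alpha(\|r_i\|+\beta)$, on the path $1$–$2$–$3$ with references $(0,0,R)$. Then $|v_1|\le2\alpha\beta$, so $\limsup|x_1|\le2\alpha\beta$. Tracking fails when $R>6\alpha\beta$.

Suppose instead that $v_i=g(t)h(y_i)$ with a common continuous gain $g\ge g_0>0$, on a triangle with zero references. At consensus, the Filippov set of $(h(y_1),h(y_2),h(y_3))$ contains all six nonconstant sign vectors, and hence the segment between $\pm\frac13(1,1,1)$. So $x_i=p_i\equiv g_0/3$ is a solution, although $\bar r=0$. This is the sliding consensus phenomenon studied in [11].

### 3.3 Adaptive and continuous algorithms design

The gain of Algorithm 2 grows even when the references are bounded, which is undesirable in practice. To avoid this, let the sizes of the references spread through the network by a scalar linear consensus filter (cf. [4]):

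$$
\dot\theta_i=-\theta_i+\|r_i\|+\sum_{j\in\mathcal N_i}(\theta_j-\theta_i),\qquad \vartheta_i=|\theta_i|+\beta. \tag{12}
$$

The proof below shows that each $\vartheta_i$ dominates all the references up to an unknown constant factor. Adaptation compensates for that factor:

$$
w_{ij}=\alpha_i\vartheta_i\,h_\varepsilon(\vartheta_iy_{ij}),\qquad
\dot\alpha_i=\sum_{j\in\mathcal N_i}\vartheta_i\,y_{ij}^T\,h_\varepsilon(\vartheta_iy_{ij}), \tag{13}
$$

$$
q_i=\mu_i\phi_i\,h_\varepsilon(\phi_iK_2\tilde x_i),\qquad
\dot\mu_i=\phi_i\,(K_2\tilde x_i)^T\,h_\varepsilon(\phi_iK_2\tilde x_i). \tag{14}
$$

These update laws are of the type used in [1], [6], [7]. Placing the state-dependent gain inside a shrinking boundary layer is a known device of robust control; see [9]. Its effect is captured by

$$
z^Th_\varepsilon(z)\ge\max\{0,\ \|z\|-\varepsilon e^{-ct}\}. \tag{15}
$$

**Algorithm 3.** Use (3), (8) and (12)–(14), designed as follows.

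1. Compute $K_1,K_2$ from (2).
2. Take any $\beta,\nu,c>0$ and $\varepsilon\ge0$.

The design needs only $A$ and $B$. For $\varepsilon>0$ the control law is continuous.

**Theorem 3.** Under Assumptions 1–3 and Algorithm 3, every solution, from any initial state, extends to $[0,\infty)$ and satisfies $x_i-\bar r\to0$ for every $i$. The gains $\alpha_i$ and $\mu_i$ have finite limits. If the references are bounded, so are the inputs $u_i$.

**Proof:** First, it is shown that there is a constant $a>0$ such that

$$
\sigma(t)\le a\,\vartheta_i(t)\qquad\text{for all } i \text{ and all } t\ge0. \tag{16}
$$

Let $E(\tau)=e^{-(I+L)\tau}=e^{-(N+1)\tau}e^{(NI-L)\tau}$, so that $\|E(\tau)\|\le e^{-\tau}$. The matrix $NI-L$ is entrywise nonnegative, and its entries indexed by $\mathcal E$ are positive. By connectivity and the exponential series, all entries of $E(\tau)$ are positive for $\tau>0$. Thus

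$$
b=\min_{i,k}\int_0^1E_{ik}(\tau)e^{-\ell\tau}\,d\tau>0 .
$$

For $t\ge1$, variation of constants in (12) and the bound (10) give

$$
\theta_i(t)=[E(t)\theta(0)]_i+\sum_k\int_0^tE_{ik}(\tau)\|r_k(t-\tau)\|\,d\tau
\ \ge\ -\|\theta(0)\|+b\sum_k\|r_k(t)\|.
$$

Since $\vartheta_i\ge\max\{\theta_i,\beta\}$ and $\sigma\le(\gamma+\|K_1\|)\sum_k\|r_k\|$, the ratio $\sigma/\vartheta_i$ is bounded on $[1,\infty)$. It is also bounded on $[0,1]$, where the references are bounded. This proves (16).

Second, (13) gives $\sum_{j\in\mathcal N_i}y_{ij}^Tw_{ij}=\alpha_i\dot\alpha_i$, and (14) gives $(K_2\tilde x_i)^Tq_i=\mu_i\dot\mu_i$. Inserting these identities in (11) and (7), and using (15) and (16), one obtains

$$
\begin{aligned}
\dot V&\le-\eta V+2\sum_i\big[(a-\alpha_i)\dot\alpha_i+a|\mathcal N_i|\,\varepsilon e^{-ct}\big],\\
\dot U_i&\le-\eta U_i+2(\gamma-\mu_i)\dot\mu_i+2\gamma\varepsilon e^{-ct}.
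\end{aligned}
$$

Define the nonnegative functions

$$
W=V+\sum_iU_i,\qquad
G=\sum_i\Big[(\alpha_i-a)^2+(\mu_i-\gamma)^2+\frac{2\varepsilon}{c}\big(a|\mathcal N_i|+\gamma\big)e^{-ct}\Big].
$$

Adding the inequalities gives

$$
\dot W+\dot G\le-\eta W. \tag{17}
$$

Third, by (17) the quantities $e_i,\tilde x_i,\alpha_i,\mu_i$ are bounded. Since $r_i$ and $\theta_i$ exist for all time, so does the solution. By (15), the gains $\alpha_i,\mu_i$ are nondecreasing, so they converge, and therefore $G$ converges. The sum $W+G$ is nonincreasing and nonnegative, so $W$ converges too. By (17), $W$ is integrable on $[0,\infty)$, so its limit is zero. Hence $x_i-\bar r=\tilde x_i+e_i\to0$.

Finally, if the references are bounded, then so are $\theta_i,p_i,s_i,x_i$ and $\phi_i$. Since $\|h_\varepsilon\|\le1$, every term of $u_i$ in (3) is bounded. ∎

**Remark 5.** Theorems 2 and 3 of [1] assume bounded references. The convergence above does not need this assumption, because it follows from monotonicity of the gains rather than from Barbalat's lemma.

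## 4 Conclusions

The node-based algorithm of [1] produces consensus but does not in general track the average, so its main theorem cannot be proved as stated. Under the same three assumptions, the intended conclusion holds once the coupling is made edge-based and its gain is redesigned. The proof reduces to the two inequalities (7) and (11). An exponentially increasing gain yields exponential tracking. An adaptive gain yields asymptotic tracking without knowledge of the Lipschitz constant, and its inputs are bounded when the references are. Directed graphs and a convergence rate for the adaptive algorithm are not treated here.
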